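# Unlabeled Splitting Types and a Complete Variety with No Nontrivial Vector Bundles

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a complete normal toric variety of dimension five on which every vector bundle, of any rank and not necessarily equivariant, is trivial. Hence a separated algebraic variety need not have the resolution property, which answers a question of Totaro. A closed subscheme gives a counterexample of dimension three, the smallest possible. The proof restricts a bundle to five families of rational curves and treats the splitting types as a matrix whose columns are known only up to permutation. The second power sums of the columns satisfy a cycle of contracting inequalities, with constants independent of the rank, and must therefore vanish.

## 1 Introduction

In algebraic geometry, a coherent sheaf is commonly studied by resolving it with vector bundles. On a projective variety, sums of line bundles suffice for this. A singular complete variety, however, may have no nontrivial line bundle, and it has long been asked whether bundles of higher rank make up for the loss. There are two standard forms of the question (Totaro, 2004; Payne, 2009; Perling and Schröer, 2017):

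1. Is every coherent sheaf on a separated scheme of finite type over a field a quotient of a vector bundle?
2. Does every complete variety of positive dimension carry a nontrivial vector bundle?

Line bundles are easy to rule out, because their degrees on a collection of curves satisfy linear equations, which may have no nonzero solution. For a sum of $r$ line bundles, the degrees form a matrix with $r$ rows, each satisfying these equations. A general bundle of rank $r$ still splits on each rational curve, but the summands on one curve are not matched with those on another. The columns of the matrix survive only as multisets.

Matrices of this kind are the subject of unlabeled principal component analysis (Yao, Peng, and Tsakiris, 2023). There the unknown matchings are eliminated by taking power sums of each column, and irreducibility of the parameter space lets all genericity conditions hold at once. We view splitting types as such columns and answer both questions in the negative.

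### 1.1 Related Work

#### 1.1.1 The Resolution Property

Schemes with an ample family of line bundles, including smooth separated varieties, have the resolution property (SGA 6, Exposé II). Schröer and Vezzosi (2004) proved it for normal separated surfaces, and Gross (2012) for all separated surfaces. Mathur and Schröer (2023) showed that it holds away from codimension three. Totaro (2004) proved that a normal scheme has it exactly when it is the quotient of a quasi-affine scheme by a free action of a general linear group. The classical counterexamples, such as the plane with doubled origin, are not separated. We know of no earlier separated one.

#### 1.1.2 Vector Bundles on Toric Varieties

Complete toric threefolds with trivial Picard group appear in Eikelberg (1992) and Fulton (1993). Our fan is a five-dimensional analogue of the twisted prism used in such examples. Payne (2009) proposed toric varieties as a test case for the questions above, and found complete toric threefolds with no nontrivial *equivariant* bundle of rank *at most three*. In the other direction, Perling and Schröer (2017) proved that every complete toric threefold has a nontrivial vector bundle.

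#### 1.1.3 Unlabeled Data and Restriction Theorems

Yao, Peng, and Tsakiris (2023) show that the column power sums of a generic low-rank matrix determine it up to a permutation of its rows. We share their view of columns as multisets but use none of their theorems. Our columns are related by an inequality rather than by exact equations. Its proof, which blows up the base locus of a pencil and uses the relative Harder–Narasimhan filtration, follows the method of Langer (2004, Theorem 3.1). What matters here is that second power sums give a constant independent of the rank.

### 1.2 Contributions

1. We bound the second power sum of a splitting type along any pencil of lines in $\mathbb P^2$, uniformly in the rank (Section 2.3).
2. We exhibit a complete toric fivefold, with ten rays and twelve maximal cones, on which all vector bundles are trivial (Sections 2.2 and 2.4).
3. We show that the resolution property already fails for a reduced proper scheme of dimension three (Section 2.5).

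All proofs are given in Section 3.

## 2 Theoretical Foundations

### 2.1 Problem Formulation

We work over an algebraically closed field $k$ of any characteristic. A vector bundle is a locally free sheaf of finite rank.

**Definition 1.** A noetherian scheme has the *resolution property* if every coherent sheaf on it is a quotient of a vector bundle.

A bundle $F$ on $\mathbb P^1$ is isomorphic to $\mathcal O(a_1)\oplus\dots\oplus\mathcal O(a_r)$ for a unique multiset of integers, its *splitting type*. We set
$$p_2(F)=a_1^2+\dots+a_r^2 .$$
Thus $F$ is trivial exactly when $p_2(F)=0$. Pulling back by a self-map of $\mathbb P^1$ of degree $w$ multiplies $p_2$ by $w^2$. Moreover,
$$p_2(F)=\sum_{m\ge1}\kappa_m\big(h^0(F(-m))+h^0(F^\vee(-m))\big),\qquad \kappa_1=1,\quad \kappa_m=2\ \ (m\ge2).$$
Hence $p_2$ is upper semicontinuous in families. Over an irreducible base it attains its minimum on a dense open set, and in particular at the generic point.

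### 2.2 The Toric Variety

We use the standard facts on fans and toric morphisms from Fulton (1993). Let $e_0,\dots,e_4$ be the basis of $\mathbb Z^5$, with indices read modulo $5$, and put
$$v_i=-(e_{i-1}+2e_i+4e_{i+1}).$$
Consider the twelve cones
$$C_+=\langle e_0,\dots,e_4\rangle,\qquad C_-=\langle v_0,\dots,v_4\rangle,$$
$$A_i=\langle e_j\ (j\ne i),\ v_{i-1},v_i,v_{i+1}\rangle,\qquad B_i=\langle e_{i-1},e_{i+1},\ v_j\ (j\ne i)\rangle .$$

**Proposition 2.** *These are the maximal cones of a complete fan $\Sigma$, whose rays are spanned by the $e_i$ and the $v_i$. The vector $-e_i$ lies in the interior of $A_i$.*

Let $X$ be the toric variety of $\Sigma$. It is a normal variety of dimension five, proper over $k$. Let $T$ be its torus, with coordinates $t_0,\dots,t_4$, and let $x_i$ be the fixed point belonging to $A_i$. The one-parameter subgroup $\lambda_i$ given by $e_i$ extends to a morphism
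$$\gamma_i:\mathbb P^1\to X,\qquad \gamma_i(\infty)=x_i .$$
The translates $t\gamma_i$, for $t\in T$, are our five families of curves.

### 2.3 Second Power Sums Are Stable along Pencils

**Theorem 3.** *Let $F$ be a vector bundle on $\mathbb P^2$ with $c_1(F)=c_2(F)=0$, and let $o$ be any point. For a general line $\ell$ through $o$ and every line $\ell'$,*
$$p_2(F|_\ell)\le 4\,p_2(F|_{\ell'}).$$

In other words, the Euclidean norm of the splitting type can at most double along a whole pencil. We will find maps $\mathbb P^2\to X$ that send one pencil to translates of $\gamma_i$, and another to fourfold covers of translates of $\gamma_{i+2}$. Passing from $i$ to $i+2$ then at least halves the norm of the generic splitting type, and five such steps return to $i$.

### 2.4 All Vector Bundles on $X$ Are Trivial

Our main result is the following.

**Theorem 4.** *Every vector bundle on $X$ is trivial.*

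This answers the second question of the introduction. It also answers the first, and separates the two usual definitions of $K_0$.

**Corollary 5.** *The ideal sheaf of a closed point of $X$ is not a quotient of a vector bundle, so $X$ lacks the resolution property. Moreover, the map from the Grothendieck group of vector bundles on $X$ to that of perfect complexes is not surjective.*

### 2.5 The Resolution Property Fails in Dimension Three

Let $\epsilon_1,\epsilon_2,\epsilon_3$ and $\epsilon_0=-\epsilon_1-\epsilon_2-\epsilon_3$ generate the rays of the fan of $\mathbb P^3$. Consider the lattice map
$$\epsilon_1\mapsto e_{i-1},\qquad \epsilon_2\mapsto 2e_i,\qquad \epsilon_3\mapsto 4e_{i+1},\qquad \epsilon_0\mapsto v_i .$$
It sends the four maximal cones into $C_+,A_{i-1},A_i,A_{i+1}$. So it defines a morphism $\varphi_i:\mathbb P^3\to X$ with
$$\varphi_i(1:z_1:z_2:z_3)=\lambda_{i-1}(z_1)\,\lambda_i(z_2^2)\,\lambda_{i+1}(z_3^4). \tag{1}$$
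The three coordinate points at infinity go to $x_{i-1},x_i,x_{i+1}$.

Let $T_Y$ be the subtorus generated by $\lambda_0,\lambda_1,\lambda_3$, and give
$$Y=\overline{T_Y}\ \cup\ \bigcup_i\varphi_i(\mathbb P^3)\ \subset X$$
its reduced structure.

**Theorem 6.** *The proper three-dimensional scheme $Y$ does not have the resolution property.*

**Remark 7.** The dimension in Theorem 6 is optimal by Gross (2012). The resolution property passes to closed subschemes, so products with projective spaces give counterexamples in every dimension at least three, and normal toric ones in every dimension at least five. The scheme $Y$ is reducible, and we do not decide the question for normal varieties of dimension three or four.

## 3 Proofs

### 3.1 Proof of Proposition 2

The cyclic shift of indices preserves the list of cones. Up to this shift there are fourteen pairs of distinct cones. For each pair $(\sigma,\tau)$, the table gives a linear form $m$ that is zero on their common generators, positive on the other generators of $\sigma$, and negative on the other generators of $\tau$.

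| $(\sigma,\tau)$ | $m(e_0),\dots,m(e_4)$ | $m(v_0),\dots,m(v_4)$ |
|---|---|---|
| $(C_+,C_-)$ | $1,1,1,1,1$ | $-7,-7,-7,-7,-7$ |
| $(C_+,A_0)$ | $1,0,0,0,0$ | $-2,-1,0,0,-4$ |
| $(C_+,B_0)$ | $1,0,1,1,0$ | $-2,-5,-6,-3,-5$ |
| $(A_0,C_-)$ | $-8,2,1,16,8$ | $0,0,-68,-65,0$ |
| $(B_0,C_-)$ | $-16,264,-128,-2,33$ | $-1057,0,0,0,0$ |
| $(A_0,A_1)$ | $-2,1,0,0,0$ | $0,0,-1,0,8$ |
| $(A_0,A_2)$ | $-4,0,1,0,0$ | $8,0,-2,-1,16$ |
| $(B_0,B_1)$ | $-1,16,-8,0,2$ | $-64,1,0,0,0$ |
| $(B_0,B_2)$ | $0,0,0,-2,1$ | $-1,0,8,0,0$ |
| $(A_0,B_0)$ | $-4,0,1,16,0$ | $8,0,-66,-33,0$ |
| $(A_0,B_1)$ | $-3,1,0,8,2$ | $0,1,-33,-24,0$ |
| $(A_0,B_2)$ | $-4,0,1,0,8$ | $0,0,-2,-33,0$ |
| $(A_0,B_3)$ | $-2,1,0,8,0$ | $0,0,-33,-16,0$ |
| $(A_0,B_4)$ | $-6,1,1,0,8$ | $0,0,-3,-33,8$ |

Hence any two cones meet in a common face, spanned by their common generators.

The fifth row and its shifts show that the $v_i$ are linearly independent, so $C_+$ and $C_-$ are simplicial. By the second and fifth rows, $A_0$ and $B_0$ each have a four-dimensional simplicial cone as a proper face. They are therefore strongly convex and five-dimensional. This proves that $\Sigma$ is a fan with the stated rays.

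For completeness, we show that every facet of a maximal cone lies in a second maximal cone. The facets of $C_+$ lie in the $A_i$, and those of $C_-$ lie in the $B_i$.

The linear relations among the seven generators of $A_0$ are spanned by
$$v_0+e_4=2v_1+8e_2,\qquad v_4+e_3=2v_0+8e_1 .$$
Facets correspond to nonzero nonnegative solutions of these equations with minimal support, the support being the set of omitted generators. These supports are
$$\{e_1,v_4\},\ \{e_4,v_1\},\ \{e_2,e_4\},\ \{e_1,e_3\},$$
$$\{v_0,v_1,v_4\},\ \{v_0,e_2,v_4\},\ \{v_0,v_1,e_3\},\ \{v_0,e_2,e_3\}.$$
The corresponding facets lie in $A_1,A_4,B_2,B_3,C_+,A_2,A_3,B_0$, respectively.

For $B_0$ the only relation is $v_2+e_1=2v_3+8e_4$. The minimal supports are
$$\{v_1\},\ \{v_4\},\ \{v_2,v_3\},\ \{v_2,e_4\},\ \{e_1,v_3\},\ \{e_1,e_4\},$$
and the facets lie in $A_3,A_2,A_0,B_2,B_3,C_-$, respectively.

Remove from $\mathbb R^5$ the cones of $\Sigma$ of dimension at most three. What remains is connected, and the support of $\Sigma$ meets it in a nonempty open and closed subset. Hence $\Sigma$ is complete.

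Finally,
$$-7e_0=v_4+v_0+v_1+6e_1+4e_2+e_3+3e_4$$
is a positive combination of all generators of $A_0$, so it is an interior point. ∎

### 3.2 Proof of Theorem 3

Let $\beta:S\to\mathbb P^2$ be the blow-up of $o$, and let $\pi:S\to\mathbb P^1$ be the ruling by the lines through $o$. Write $H$ for the pull-back of the class of a line and $f$ for the class of a fibre. These classes form a basis of $\operatorname{Pic}S$, and
$$H^2=H\cdot f=1,\qquad f^2=0,\qquad K_S\cdot f=-2 .$$

**Lemma 8.** *Let $G$ be a torsion-free coherent sheaf on $S$ that is trivial on the generic fibre of $\pi$. Then*
$$\operatorname{ch}_2(G)=-\operatorname{length}R^1\pi_*\big(G(-H)\big)\le0 .$$

*Proof.* The sheaf $G(-H)$ has no cohomology on the generic fibre, so both of its direct images are torsion. The sheaf $\pi_*(G(-H))$ is also torsion-free, hence zero. Thus $\chi(G(-H))$ is minus the length in the statement.

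Since $c_1(G)\cdot f=0$, the class $c_1(G)$ is a multiple of $f$. Riemann–Roch gives
$$\chi(G(-H))=\operatorname{rk}(G)\,\chi(\mathcal O_S(-H))-c_1(G)\cdot\big(H+\tfrac12K_S\big)+\operatorname{ch}_2(G).$$
The first two terms on the right vanish. ∎

On the generic fibre of $\pi$, write
$$\beta^*F\cong\bigoplus_{j=1}^s\mathcal O(\alpha_j)^{r_j},\qquad \alpha_1>\dots>\alpha_s .$$
Let $a=(a_1\ge\dots\ge a_r)$ list these degrees with multiplicity. Then $\|a\|^2=p_2(F|_\ell)$ for a general line $\ell$ through $o$.

The partial sums of this decomposition extend to saturated subsheaves
$$0=F_0\subset F_1\subset\dots\subset F_s=\beta^*F .$$
The quotients $G_j=F_j/F_{j-1}$ are torsion-free. Put $d_j=c_1(G_j)\cdot H$. Lemma 8 applies to $G_j(-\alpha_jH)$ and gives
$$\operatorname{ch}_2(G_j)-\alpha_jd_j+\tfrac12r_j\alpha_j^2\le0 .$$
Summing over $j$ and using $\operatorname{ch}_2(F)=0$, we obtain
$$\tfrac12\|a\|^2\le\sum_j\alpha_jd_j. \tag{2}$$

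Let $b=(b_1\ge\dots\ge b_r)$ be the splitting type of $F$ on a general line $L$ of $\mathbb P^2$. This line avoids $o$ and the finitely many points where some $G_j$ is not locally free. So $F_j|_L$ is a subbundle of $F|_L$ of rank $\rho_j=r_1+\dots+r_j$, and
$$d_1+\dots+d_j\le b_1+\dots+b_{\rho_j}.$$
For $j=s$ both sides are zero. Summation by parts now gives
$$\sum_j\alpha_jd_j=\sum_{j<s}(\alpha_j-\alpha_{j+1})(d_1+\dots+d_j)\le\sum_{j<s}(\alpha_j-\alpha_{j+1})(b_1+\dots+b_{\rho_j})=\langle a,b\rangle .$$
With (2) and the Cauchy–Schwarz inequality, this yields $\|a\|\le2\|b\|$. By semicontinuity, $\|b\|^2\le p_2(F|_{\ell'})$ for every line $\ell'$. ∎

### 3.3 Proof of Theorem 4 and Corollary 5

The first two lemmas also serve for Theorem 6. In them, $(Z,T_Z)$ is either $(X,T)$ or $(Y,T_Y)$, and $E$ is a vector bundle on $Z$. We identify Chern classes on projective spaces with integers.

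**Lemma 9.** *For every $i$ we have $c_1(\varphi_i^*E)=c_2(\varphi_i^*E)=0$.*

*Proof.* By (1), there is an identity of morphisms $\mathbb P^2\to Z$,
$$\varphi_i(u:u:x:y)=\varphi_{i+1}(u^2:x^2:y^2:u^2).$$
The map to $\mathbb P^3$ on the left pulls $\mathcal O(1)$ back to $\mathcal O(1)$, and the one on the right pulls it back to $\mathcal O(2)$. Hence
$$c_n(\varphi_i^*E)=2^n\,c_n(\varphi_{i+1}^*E)\qquad(n=1,2).$$
Five applications give $c_n(\varphi_i^*E)=2^{5n}c_n(\varphi_i^*E)$, so these integers vanish. ∎

**Lemma 10.** *There is a dense open set $U\subset T_Z$ such that $(t\gamma_i)^*E$ is trivial for all $t\in U$ and all $i$ with $\lambda_i\subset T_Z$.*

*Proof.* For each such $i$, let $q_i$ be the minimum of $p_2((t\gamma_i)^*E)$ over $t\in T_Z$. Since $T_Z$ is irreducible, these minima are attained simultaneously on a dense open set $U$. We must show that they are zero.

Suppose that $\lambda_i,\lambda_j\subset T_Z$, where $(j,w)$ is either $(i+1,2)$ or $(i+2,4)$. Restricting $\varphi_{i+1}$ to the plane $z_3=z_0$ in the first case, and to $z_2=z_0$ in the second, gives a morphism
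$$\psi:\mathbb P^2\to\overline{T_Z},\qquad \psi(1:x:y)=\lambda_i(x)\,\lambda_j(y^w).$$
The Chern classes of $(t\psi)^*E$ do not depend on $t$, because $T_Z$ is connected. They vanish at $t=1$ by Lemma 9.

Fix $t\in U$ and put $F=(t\psi)^*E$. The line $y=1$ is mapped by $t\gamma_i$, so the value of $p_2$ on it is $q_i$.

The lines $x=\xi$ belong to the pencil through $(0:0:1)$. For $\xi\neq0$, such a line is mapped by $y\mapsto y^w$ followed by $t\lambda_i(\xi)\gamma_j$. Since $U$ is open and contains $t$, we have $t\lambda_i(\xi)\in U$ for general $\xi$. So the value of $p_2$ on a general line of this pencil is $w^2q_j$. Theorem 3 gives
$$w^2q_j\le4q_i. \tag{3}$$

For $Z=X$, inequality (3) gives $q_{i+2}\le q_i/4$ for all $i$. For $Z=Y$, it gives
$$q_1\le q_0,\qquad q_3\le q_1/4,\qquad q_0\le q_3/4 .$$
In both cases all the $q_i$ vanish. ∎

The next criterion is classical in substance (compare Okonek, Schneider, and Spindler, 1980, Chapter I, §3.2). We prove it to cover all characteristics.

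**Lemma 11.** *A vector bundle $F$ on $\mathbb P^3$ with $c_1(F)=c_2(F)=0$ that is trivial on one line is trivial.*

*Proof.* Choose a point $o$ on that line and any plane $\Pi$ containing the line. The bundle $F|_\Pi$ is trivial on the generic line through $o$. Lemma 8, applied to $G=\beta^*(F|_\Pi)$, shows that $R^1\pi_*(G(-H))=0$.

By base change in top degree, $H^1(F|_\ell(-1))=0$ for every line $\ell\subset\Pi$ through $o$. The splitting type on $\ell$ is thus nonnegative with sum zero, so $F|_\ell$ is trivial. Varying $\Pi$ covers all lines through $o$.

The pull-back of $F$ to the blow-up of $\mathbb P^3$ at $o$ is therefore pulled back from the base $\mathbb P^2$ of the ruling. It is trivial on the exceptional divisor, which is a section. Hence it is trivial, and so is its direct image $F$. ∎

From now on $Z=X$, and $U$ is as in Lemma 10. For $t\in U$, the global sections of the trivial bundle $(t\gamma_i)^*E$ identify its fibres at $\infty$ and at $1$. By cohomology and base change, these identifications form an isomorphism
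$$\tau_i:E_{x_i}\otimes_k\mathcal O_U\longrightarrow E|_U ,$$
where $E_{x_i}$ denotes the fibre at $x_i$. Write $D(e_j)$ and $D(v_j)$ for the ten invariant prime divisors of $X$.

**Lemma 12.** *The map $\tau_i$ extends to an isomorphism at the generic point of every prime divisor of $X$, except possibly $D(v_{i+2})$ and $D(v_{i+3})$.*

*Proof.* For $j\in\{i-1,i,i+1\}$, consider the dominant morphism
$$\Phi_j:U\times\mathbb P^3\to X,\qquad (t,z)\mapsto t\,\varphi_j(z).$$
For $t\in U$, the bundle $(t\varphi_j)^*E$ has $c_1=c_2=0$, by Lemma 9 applied to $t^*E$. It is trivial on the line $z_2=z_3=z_0$, which is mapped by $t\gamma_{j-1}$. By Lemma 11 it is trivial. Hence $\Phi_j^*E$ is pulled back from $U$.

Let $z^*$ be the coordinate point of $\mathbb P^3$ with $\varphi_j(z^*)=x_i$. Since $\Phi_j$ contracts $U\times\{z^*\}$ to $x_i$, we obtain a trivialization
$$\theta:E_{x_i}\otimes_k\mathcal O_{U\times\mathbb P^3}\longrightarrow\Phi_j^*E .$$
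Suppose that $z$ lies in the torus of $\mathbb P^3$ and that $t'=\Phi_j(t,z)$ lies in $U$. By (1), the line joining $z$ to $z^*$ is mapped by a power map followed by $t'\gamma_i$. Therefore $\theta(t,z)=\tau_i(t')$. Thus $\Phi_j^*\tau_i$ extends to the isomorphism $\theta$ on all of $U\times\mathbb P^3$.

Now let $D$ be a prime divisor whose generic point $\eta$ equals $\Phi_j(y)$ for some point $y$. In a local frame of $E$ at $\eta$, every entry $g$ of $\tau_i$ or $\tau_i^{-1}$ is a rational function whose pull-back is regular at $y$. The ring $\mathcal O_{X,\eta}$ is a discrete valuation ring. If $g$ did not belong to it, then $1/g$ would vanish at $\eta$ and its pull-back would vanish at $y$, a contradiction. So $\tau_i$ is an isomorphism at $\eta$.

It remains to show that each divisor in the statement has its generic point in the image of some $\Phi_j$. These images are constructible, so it suffices that one of them contain a dense subset of the divisor.

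The image of $\varphi_j$ meets the dense orbits of $D(e_{j-1}),D(e_j),D(e_{j+1})$ and $D(v_j)$. The $U$-translates of a point are dense in its orbit. As $j$ ranges over $i-1,i,i+1$, this accounts for all five $D(e_n)$ and for $D(v_{i-1}),D(v_i),D(v_{i+1})$.

A prime divisor $D$ that is not invariant meets $T$. Let $T_j$ be the subtorus generated by $\lambda_{j-1},\lambda_j,\lambda_{j+1}$. The tori $T_{i-1},T_i,T_{i+1}$ generate $T$, so one of them, say $T_j$, does not preserve $D\cap T$. The set $T\setminus UT_j$ is a proper closed subset of $T$, and the connected group $T_j$ preserves each of its irreducible components. It cannot contain $D\cap T$, which would then be such a component. Hence $D$ meets the open set $UT_j$, which lies in the image of $\Phi_j$. ∎

We now compare the five trivializations. Put $g_i=\tau_{i+1}^{-1}\tau_i$. By Lemma 12, the entries of $g_i$ have no poles on $T$, so they are Laurent polynomials. They also have no poles along the $D(e_n)$, along $D(v_i)$, or along $D(v_{i+1})$. Every exponent $m\in\mathbb Z^5$ occurring in them therefore satisfies
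$$m_n\ge0\ \text{ for all } n,\qquad m_{i-1}+2m_i+4m_{i+1}\le0,\qquad m_i+2m_{i+1}+4m_{i+2}\le0 .$$
Thus $g_i$ depends on the coordinate $t_{i+3}$ alone.

By definition, $g_4g_3g_2g_1g_0$ is the identity. The five factors are invertible and depend on five different coordinates. Varying one coordinate at a time shows that each $g_i$ is constant.

So the $\tau_i$ agree up to constant invertible matrices. Every prime divisor is covered by Lemma 12 for some $i$, and hence $\tau_0$ and $\tau_0^{-1}$ are regular in codimension one. Since $X$ is normal, both extend to $X$. This proves Theorem 4. ∎

For Corollary 5, note that the ideal sheaf of a closed point has no nonzero global section, because $X$ is complete and integral. It is therefore not a quotient of a trivial bundle.

The structure sheaf of a point of $T$ is a perfect complex of rank $0$ and Euler characteristic $1$. By Theorem 4, every class coming from vector bundles is a multiple of $[\mathcal O_X]$, and such a class of rank $0$ is zero. So the class of the point does not come from vector bundles. ∎

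### 3.4 Proof of Theorem 6

Let $I\subset\mathcal O_Y$ be the ideal sheaf of $x_0$, and suppose that a vector bundle $E$ on $Y$ surjects onto $I$. By Lemma 10 there is $t\in T_Y$ such that $(t\gamma_0)^*E$ is trivial.

The map $t\gamma_0:\mathbb P^1\to Y$ is nonconstant and passes through $x_0$. Hence $I\cdot\mathcal O_{\mathbb P^1}\cong\mathcal O(-n)$ for some $n>0$. This sheaf is a quotient of the trivial bundle $(t\gamma_0)^*E$, yet it has no nonzero global section. This is a contradiction. ∎
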